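\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{example}[theorem]{Example}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\eps}{\varepsilon}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Mc}{\mathcal{M}_c}
\newcommand{\Mi}{\mathcal{M}_\infty}
\newcommand{\dn}{{\downarrow}}
\newcommand{\suc}{\operatorname{succ}}
\newcommand{\pred}{\operatorname{pred}}
\newcommand{\pl}[1]{\mathsf{#1}}

\begin{document}

\title{Verification of Periodically Strong C-detectability in Unbounded Petri Nets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A labeled Petri net is periodically strongly C-detectable if there is a uniform bound on the number of consecutive observations during which a crucial marking is confused with another marking. Lan, Tong, Guo and Seatzu verify this property for nets that are bounded, are deadlock free and have an acyclic unobservable subnet. In this paper, we prove that it is decidable without any of these assumptions, provided that the set of crucial markings is semilinear and has no \emph{escape ray}. An escape ray is a crucial marking $s$ together with a nonnegative integer vector $v$ such that none of $s+v,s+2v,\ldots$ is crucial. Every upward closed set is covered. The condition is sharp: for every fixed constraint with an escape ray, the problem is undecidable. Finally, we show that the problem is Ackermann-complete when all markings are crucial, the observation starts at the initial marking, and every run can be continued so as to produce an infinite observation.
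\end{abstract}

\section{Introduction}
The operator of a partially observed discrete event system (DES) seldom knows its exact state. Temporary uncertainty is often acceptable, as long as it is certain to be resolved within a bounded time. This requirement is formalized by the periodic variants of detectability.

Strong and weak detectability and their periodic variants were introduced for finite automata by Shu, Lin and Ying \cite{shu07}. Shu and Lin \cite{shu11} check the two strong variants in polynomial time with a \emph{detector}, which stores two states instead of a whole estimate. If only prescribed pairs of states have to be told apart, the periodically strong variant becomes PSPACE-complete \cite{balun}.

For labeled Petri nets (LPNs), Lan, Tong, Guo and Seatzu \cite{lan} introduced \emph{C-detectability}, where only a set of crucial markings has to be identified. They characterize its four variants on the observer of the basis reachability graph. In particular, periodically strong C-detectability holds iff this observer has no ambiguous cycle \cite[Sec.~IV-B]{lan}. The net is assumed to be bounded and deadlock free, with an acyclic unobservable subnet. The methods of \cite{lanver,landet} for periodically strong detectability also require a bounded net.

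For unbounded nets, Masopust and Yin \cite{my} proved that weak detectability is undecidable, and that strong detectability is decidable and EXPSPACE-hard for deadlock-free nets without infinite unobservable sequences. Zhang and Giua \cite{zg} obtained similar results for further variants. Masopust \cite{mas} showed that the related property of critical observability is decidable for finite and co-finite critical sets. Zhu \emph{et al.} \cite{zhu} study detectability with basis coverability graphs, for a class of unbounded nets observed through some of their places. To our knowledge, decidability of the periodically strong property for general LPNs has not been settled, even when all markings are crucial. The difficulty is that the decision procedures of \cite{my,zg,mas} compare a fixed number of runs, whereas a long period of confusion may have a different witnessing run at every instant.

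In this paper we extend the cycle criterion of \cite{lan} for periodically strong C-detectability to arbitrary LPNs, and we determine the semilinear constraints for which verification is possible. The contributions are the following.
\begin{itemize}
\item For every LPN and every semilinear crucial set without an escape ray, the property holds iff a graph called the \emph{limit observer} has no ambiguous cycle (Theorem~\ref{th:cycle}), and this is decidable (Theorem~\ref{th:dec}). In particular, periodically strong detectability of LPNs is decidable.
\item For every fixed constraint with an escape ray, the problem is undecidable. This gives a dichotomy for semilinear constraints (Theorem~\ref{th:dich}). For instance, the constraint $M(p)\geq 1$ is decidable and $M(p)\leq 0$ is not. In contrast with \cite{mas}, a single crucial marking already causes undecidability.
\item Periodically strong detectability is Ackermann-complete if the observation starts at the initial marking and every reachable marking can produce an infinite observation (Theorem~\ref{th:ack}). The lower bound holds for bounded nets.
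\end{itemize}
The first two results hold both when the observation starts at an unknown reachable marking, as in \cite{lan}, and when it starts at the initial marking, as in \cite{my,zg}.

Several ingredients come from earlier work. Products of a net with itself are the twin-plant construction used in \cite{my,zg}. Our generalized markings extend the $\omega$-markings of Karp and Miller \cite{km} to linear forms, and our test sets form a Noetherian topology, a tool brought to verification by Goubault-Larrecq \cite{gl}. The Ackermannian upper bound adapts the detector of \cite{shu11}. The lower bound uses a budget that shrinks with every incorrect simulation, an idea known from lossy counter machines and reset nets \cite{schn}.

Section~\ref{sec:pre} collects notation and the results that we cite. Section~\ref{sec:det} defines the property and escape rays. Section~\ref{sec:ver} proves the three results, and Section~\ref{sec:con} states what remains open.

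\section{Preliminaries and Background}\label{sec:pre}

\subsection{Petri Nets}
We use the notation of \cite{lan}. A net $N=(P,T,Pre,Post)$ has $m$ places and incidence matrix $C=Post-Pre$. Markings are vectors in $\N^m$, also written as sums of places, and $|M|$ is the number of tokens of $M$. A transition $t$ with $Pre(\cdot,t)=A$ and $Post(\cdot,t)=B$ is written $A\to B$. We write $M[\sigma\rangle M'$ if $\sigma\in T^*$ is enabled at $M$ and leads to $M'$. The Parikh vector of $\sigma$ is $\pi(\sigma)$, the prefix order is $\preceq$, and $R(N,M_0)$ is the reachability set.

An LPN is a tuple $G=(N,M_0,E,\ell)$ with a finite alphabet $E$ and a labeling $\ell:T\to E\cup\{\eps\}$. Transitions labeled $\eps$ are \emph{unobservable}. The observation starts in a set $I$ of markings, which is either $\{M_0\}$ (\emph{known start}) or $R(N,M_0)$ (\emph{unknown start}). A statement that mentions neither convention holds for both. The \emph{estimate} after $w\in E^*$ is
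$$\C(w)=\{M\mid \exists M'\in I,\ \exists\sigma:\ M'[\sigma\rangle M,\ \ell(\sigma)=w\}.$$
We write $\C_G(w)$ when the system has to be named.

The \emph{product} $G^k$ has $k$ disjoint copies of the places, each marked by $M_0$. Unobservable transitions fire in each copy separately. For every $k$-tuple of transitions with a common label $e\in E$, there is a transition labeled $e$ that fires them in the respective copies. With known start, $\C_{G^k}(w)=\C_G(w)^k$.

Let $\Mi$ be the set of markings that enable an infinite sequence with infinitely many observable transitions. It is upward closed. Valk and Jantzen \cite{vj} compute, for a given transition $t$, the finitely many minimal markings from which $t$ can fire infinitely often. Hence the minimal elements of $\Mi$ are computable.

\subsection{Decision Problems}
A subset of $\N^r$ is \emph{semilinear} if it is a finite union of linear sets $b+\N v_1+\cdots+\N v_k$, where $b,v_i\in\N^r$. These are, effectively, the sets definable in Presburger arithmetic \cite{gs}.

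Habermehl, Meyer and Wimmel \cite{hmw} proved the following. Given an LPN and a final marking, one can compute a finite automaton for the scattered subwords of the labels of the sequences that lead from $M_0$ to the final marking. We use this result in the form below.

\begin{proposition}\label{pr:fin}
Given a net system and a Presburger formula $\varphi(y,k)$, it is decidable whether the set
$$\{k\in\N\mid \exists\sigma:\ M_0[\sigma\rangle \text{ and } \varphi(\pi(\sigma),k)\}$$
is empty, and whether it is finite.
\end{proposition}
\begin{IEEEproof}
Add places that count the firings of each transition, and a second phase in which the original transitions are disabled. In this phase the net picks a linear component of $\varphi$. It processes the base once and the periods any number of times. To process $(y,k)$, it removes $y$ from the counting places and emits $a^k$. It may also discard tokens of the original places and, at the end, its control token. Nothing else is observable. The words that lead to the empty marking are exactly the $a^k$ with $k$ in the given set. Taking subwords preserves emptiness and finiteness, so \cite{hmw} applies.
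\end{IEEEproof}

Hooper \cite{hooper} proved that it is undecidable whether a deterministic Turing machine has an infinite computation from some configuration, where the state and the whole infinite tape are arbitrary. By K\"onig's lemma, this is equivalent to the following statement.

\begin{proposition}\label{pr:hooper}
It is undecidable whether a deterministic Turing machine has, for every $K$, a computation of $K$ steps from some configuration.
\end{proposition}

\subsection{Ackermannian Bounds}
Let $F_0(x)=x+1$, $F_{k+1}(x)=F_k^{x+1}(x)$ and $F_\omega(x)=F_x(x)$. The class Ackermann consists of the problems decidable in time $F_\omega(g(n))$ for a primitive recursive $g$. Hardness refers to primitive recursive reductions \cite{schmitz}.

\begin{proposition}[\cite{km,ffss,ss}]\label{pr:km}
The coverability graph of a net system is finite and has the following properties.
\begin{enumerate}
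\item Every firing sequence labels a path from the root.
\item If $\sigma$ labels a cycle, then each power $\sigma^k$ is enabled at some reachable marking.
\item A place is unbounded iff it holds $\omega$ in some node.
\end{enumerate}
For a system with $m\geq1$ places and size $n\geq 2$, the graph can be built in time $F_{cm}(n)$, where $c$ is an absolute constant.
\end{proposition}

The time bound is a coarse form of the bounds for Dickson's lemma in \cite{ffss,ss}: a branch of the Karp--Miller tree, without its leaf, consists of at most $m+1$ controlled bad sequences.

\begin{proposition}\label{pr:reach}
\begin{enumerate}
\item Reachability of the empty marking is Ackermann-hard \cite{co,leroux}.
\item There is a primitive recursive $g$ such that every positive reachability instance of size $n$ has a witness of length at most $F_\omega(g(n))$ \cite{ls}.
\item From $k$ one can construct, in primitive recursive time, a bounded net system with a place that can receive at least $F_\omega(k)$ tokens \cite{mm}.
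\end{enumerate}
\end{proposition}

\section{C-Detectability}\label{sec:det}
Let $\Mc\subseteq\N^m$ be the set of crucial markings. An observation $w$ is \emph{confusing} if $\C(w)\cap\Mc\neq\emptyset$ and $|\C(w)|>1$. Let $L^\omega(G)$ be the set of infinite sequences that are enabled at a marking of $I$ and have an infinite observation. In \cite{lan} every infinite sequence is assumed to have an infinite observation, so the next definition agrees with the one given there.

\begin{definition}\label{df:psc}
System $G$ is \emph{periodically strongly C-detectable} w.r.t.\ $\Mc$ if there is an integer $K\geq1$, called a \emph{period}, with the following property. For all $\sigma\in L^\omega(G)$ and all finite $\sigma'\preceq\sigma$ there is $\sigma''\in T^*$ such that $\sigma'\sigma''\preceq\sigma$, $|\ell(\sigma'')|<K$, and $\ell(\sigma'\sigma'')$ is not confusing. If $\Mc=\N^m$, we say that $G$ is \emph{periodically strongly detectable}. \hfill$\diamond$
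\end{definition}

\begin{definition}
An observation $w$ is \emph{ambiguous} if it is confusing and $\C(w)\cap\Mi\neq\emptyset$. A \emph{$K$-window} is a sequence $w_1,\ldots,w_K$ of ambiguous observations with $w_{i+1}\in w_iE$ for all $i<K$. \hfill$\diamond$
\end{definition}

\begin{lemma}\label{lm:win}
An integer $K\geq 1$ is a period iff there is no $K$-window.
\end{lemma}
\begin{IEEEproof}
The integer $K$ fails to be a period iff, for some $\sigma\in L^\omega(G)$, the word $\ell(\sigma)$ has $K$ consecutive confusing prefixes. Moreover, a word $w$ is a prefix of such a word $\ell(\sigma)$ for some $\sigma\in L^\omega(G)$ only if $\C(w)$ meets $\Mi$. So these $K$ prefixes form a window. Conversely, for a window $w_1,\ldots,w_K$, a run with observation $w_K$ that ends in $\Mi$ extends to a suitable $\sigma$.
\end{IEEEproof}

In an unbounded net, windows of every length need not come from a cycle of estimates.

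\begin{example}\label{ex:one}
Let $M_0=p_1$, let the start be known, and let all markings be crucial. The transitions, for $i=2,3$, are
\begin{align*}
a&:\ p_1\to p_1+p_4, & b&:\ p_1\to p_i,\\
e&:\ p_i+p_4\to p_i, & f&:\ p_i\to p_1.
\end{align*}
The confusing observations are those with an estimate $\{p_2+kp_4,\ p_3+kp_4\}$. The confusion continues only under $e$, which decreases $k$. Hence the observer has no cycle, and no infinite path, made of such estimates. Nevertheless $a^kb,a^kbe,\ldots,a^kbe^k$ is a window for every $k$, so there is no period. \hfill$\diamond$
\end{example}

We now define the condition on $\Mc$ that governs decidability.

\begin{definition}
An \emph{escape ray} of $S\subseteq\N^r$ is a pair $(s,v)\in S\times\N^r$ such that $s+kv\notin S$ for all $k\geq1$. The set $S$ is \emph{disequational} if it is defined by a formula built with $\wedge$ and $\vee$ from atoms $a^Tx\neq b$ and $a^Tx\equiv b \pmod q$, where $a\in\Z^r$, $b\in\Z$ and $q\geq 1$. \hfill$\diamond$
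\end{definition}

Upward closed sets are disequational, because they have finitely many minimal elements and $x_i\geq k$ is equivalent to $\bigwedge_{0\leq j<k}x_i\neq j$. Co-finite sets and the set $\{x\mid x_1\neq x_2\}$ are also disequational.

\begin{lemma}\label{lm:ray}
A semilinear set $S$ has no escape ray iff it is disequational. This condition is decidable, and when it holds a disequational formula for $S$ can be computed.
\end{lemma}
\begin{IEEEproof}
(If) Let $s\in S$ and $v\in\N^r$. A disequality that holds at $s$ fails at $s+kv$ for at most one $k$. So, for a large common multiple $k$ of the moduli, every atom true at $s$ is true at $s+kv$. Hence $s+kv\in S$.

(Only if) Write $\N^r\setminus S=\bigcup_j(b_j+\sum_i\N v_{ji})$ and let
$$S'=\N^r\setminus\bigcup\nolimits_j\Big(b_j+\sum\nolimits_i\Z v_{ji}\Big)\subseteq S.$$
By the Smith normal form, each coset $b_j+\sum_i\Z v_{ji}$ is defined by a computable conjunction of linear equations and congruences. A negated congruence is a disjunction of congruences, so $S'$ is disequational.

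Suppose that $s\in S\setminus S'$, say $s=b_j+\sum_iz_iv_{ji}$ with $z_i\in\Z$. Put $v=\sum_i|z_i|v_{ji}$. For $k\geq1$ we have $s+kv\in b_j+\sum_i\N v_{ji}$, so $(s,v)$ is an escape ray. Thus a set without an escape ray equals $S'$. With the first part, $S$ has no escape ray iff $S=S'$, and this is a Presburger sentence.
\end{IEEEproof}

\section{Verifying C-detectability}\label{sec:ver}
In the first two subsections, $G$ is an arbitrary LPN and $\Mc$ is a semilinear set without an escape ray. Example~\ref{ex:one} suggests looking for cycles among limits of estimates. We show that this gives an exact and decidable criterion.

\subsection{Construction of the Limit Observer}
We first express ambiguity as a condition on a single marking of a larger net.

\begin{lemma}\label{lm:H}
One can compute an LPN $H$ with known start and a disequational set $\Theta$ of markings of $H$ such that $w$ is ambiguous in $G$ iff $\C_H(w)\cap\Theta\neq\emptyset$.
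\end{lemma}
\begin{IEEEproof}
For known start, take $H=G^3$ and let $\Theta$ consist of the triples $(M_1,M_2,M_3)$ with
$$M_1\in\Mc,\qquad M_1\neq M_2,\qquad M_3\in\Mi.$$
This set is effectively disequational, by Lemma~\ref{lm:ray} and because the minimal elements of $\Mi$ are computable.

For unknown start, first add two control places to $G$, with one token in the first. While the first is marked, unobservable copies of all transitions can fire. An unobservable transition moves the token to the second place, which enables the original transitions. The known-start estimates of the new system, projected on $P$, are the unknown-start estimates of $G$. Take the product of three copies of this system, and impose the conditions above on the projections.
\end{IEEEproof}

Let $p_1,\ldots,p_d$ be the places of $H$. Fix a formula for $\Theta$ and a common multiple $q$ of its moduli. Let $\lambda_1,\ldots,\lambda_h$ be integer linear forms such that $\lambda_i(M)=M(p_i)$ for $i\leq d$ and every disequality of the formula reads $\lambda_i(M)\neq b$ for some $i$. The set of \emph{generalized markings} is
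$$\Omega=(\Z/q\Z)^d\times(\N\cup\{\omega\})^d\times(\Z\cup\{\omega\})^{h-d}.$$
Its elements are written $x=(x_0,x_1,\ldots,x_h)$, where $x_0$ is the vector of residues. We identify a marking $M$ with $(M\bmod q,\lambda_1(M),\ldots,\lambda_h(M))$.

With the convention $|\omega|=\infty$, let $V_k(x)$ be the set of all $y\in\Omega$ such that $y_i=x_i$ whenever $x_i\neq\omega$ (including $i=0$), and $|y_i|\geq k$ whenever $x_i=\omega$. We take the sets $V_k(x)$, $k\in\N$, as a neighborhood basis of $x$. Then $\Omega$ is a product of a finite set and of one-point compactifications of $\N$ and $\Z$, so it is compact and metrizable. The closure of $Y\subseteq\Omega$ is denoted by $\overline Y$. A set is \emph{clopen} if it is closed and open.

Write $x\sqsubseteq y$ if $y_0=x_0$ and $y_i\in\{x_i,\omega\}$ for all $i\geq1$. Let $\dn Y=\{x\mid\exists y\in Y: x\sqsubseteq y\}$. The set $\dn\{y\}$ is obtained by fixing the coordinates in which $y$ is finite. Hence $\dn Y$ is clopen for every finite $Y$.

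A transition $t$ of $H$ is enabled at $x$ if, for all $i\leq d$, either $x_i=\omega$ or $x_i\geq Pre(p_i,t)$. Firing it adds $C(\cdot,t)\bmod q$ to $x_0$ and $\lambda_i(C(\cdot,t))$ to $x_i$, where $\omega+z=\omega$. On markings this is the usual rule. For $u\in E^*$, let $\suc_u(Y)$ be the set of points reached from $Y$ by sequences labeled $u$. Let $\pred_u(Y)$ be the set of points from which such a sequence leads into $Y$. Note that $\C_H(wu)=\suc_u(\C_H(w))$.

Finally, $\hat\Theta\subseteq\Omega$ is defined by the formula of $\Theta$. Congruences are evaluated on $x_0$, and $\lambda_i\neq b$ is read as $x_i\neq b$, which is true for $x_i=\omega$. A marking belongs to $\hat\Theta$ iff it belongs to $\Theta$.

We call $U\subseteq\Omega$ a \emph{test set} if it is open and upward closed w.r.t.\ $\sqsubseteq$.

\begin{lemma}\label{lm:test}
\begin{enumerate}
\item Every closed $Y\subseteq\Omega$ has a finite subset $X$ with $Y\subseteq\dn X$.
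\item Every test set is clopen.
\item $\hat\Theta$ is a test set. If $U$ is a test set, so is $\pred_u(U)$ for every $u\in E^*$.
\item For $X,Y\subseteq\Omega$, we have $X\subseteq\dn\overline Y$ iff every test set that meets $X$ also meets $Y$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
1) The open sets $\dn\{y\}$, $y\in Y$, cover the compact set $Y$.

2) The complement of a test set is closed and downward closed. By 1) it equals $\dn X$ for a finite $X$, so it is open.

3) Each atom defines a test set, and test sets are closed under finite intersections and arbitrary unions. A transition is a continuous, $\sqsubseteq$-monotone map whose domain is a test set. Hence the preimage of $U$ under a sequence of transitions is a test set. The set $\pred_u(U)$ is a union of such preimages.

4) (If) By 1), $\dn\overline Y$ is the downward closure of a finite set, so its complement is a test set. This complement misses $Y$, and therefore misses $X$.
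(Only if) A test set that meets $X$ meets $\overline Y$, since it is upward closed. It then meets $Y$, since it is open.
\end{IEEEproof}

Statements 2) and 3) are the reason why no assumption on the unobservable subnet is needed: $\pred_u(U)$ is clopen even if infinitely many sequences have label $u$.

\begin{definition}
A nonempty finite set $X\subseteq\Omega$ is a \emph{limit estimate} if there are observations $w_1,w_2,\ldots$ such that every $x\in X$ is the limit of a sequence of markings $M_j\in\C_H(w_j)$. The \emph{limit observer} is the graph whose nodes are the limit estimates, with an edge labeled $e\in E$ from $X$ to $X'$ iff
$$X'\subseteq\dn\overline{\suc_e(X)}.$$
A node is \emph{ambiguous} if it meets $\hat\Theta$. An \emph{ambiguous cycle} is a cycle with at least one edge, all of whose nodes are ambiguous. \hfill$\diamond$
\end{definition}

By Lemma~\ref{lm:test}, there is an edge labeled $e$ from $X$ to $X'$ iff every test set $U$ satisfies
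\begin{equation}\label{eq:edge}
X'\cap U\neq\emptyset\ \Rightarrow\ X\cap\pred_e(U)\neq\emptyset.
\end{equation}

\begin{example}
In Example~\ref{ex:one} we can take $q=1$. The triples $(p_2+kp_4,\ p_3+kp_4,\ p_2+kp_4)\in\C_H(a^kb)$ converge to a point $x\in\hat\Theta$. A transition labeled $e$ maps the triple with index $k$ to the one with index $k-1$, so it fixes $x$. The node $\{x\}$ therefore carries an ambiguous self-loop. \hfill$\diamond$
\end{example}

The limit observer may be infinite, but its nodes and edges can be recognized.

\begin{proposition}\label{pr:eff}
Given finite sets $X,X'\subseteq\Omega$ and $e\in E$, it is decidable whether $X$ is a limit estimate, and whether $X'\subseteq\dn\overline{\suc_e(X)}$.
\end{proposition}
\begin{IEEEproof}
The set $X=\{x^1,\ldots,x^s\}$, $s\geq1$, is a limit estimate iff for every $k$ the product $H^s$ reaches a marking in $V_k(x^1)\times\cdots\times V_k(x^s)$. The neighborhoods decrease with $k$, so ``for every $k$'' can be replaced by ``for infinitely many $k$''. That a firing sequence $\sigma$ ends in this product is a Presburger condition on $(\pi(\sigma),k)$. Proposition~\ref{pr:fin} applies.

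Each point of $X'$ has finitely many points above it, and $\overline{\suc_e(X)}$ is the union of the sets $\overline{\suc_e(\{x\})}$, $x\in X$. So for the second question it suffices to decide, given $x$ and $y$, whether $\suc_e(\{x\})$ meets $V_k(y)$ for infinitely many $k$. Delete from $H$ the places $p_i$ with $x_i=\omega$, and put $x_i$ tokens in every other place $p_i$. The firing sequences of this ordinary system are the sequences enabled at $x$. That $\sigma$ has label $e$ and leads from $x$ into $V_k(y)$ is a Presburger condition on $(\pi(\sigma),k)$. Proposition~\ref{pr:fin} applies again.
\end{IEEEproof}

\subsection{Verification of C-detectability}

\begin{theorem}\label{th:cycle}
Let $G$ be an LPN and $\Mc$ a semilinear set without an escape ray. Then $G$ is periodically strongly C-detectable w.r.t.\ $\Mc$ iff the limit observer has no ambiguous cycle.
\end{theorem}
\begin{IEEEproof}
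(If) Assume that there is no period, so that $K$-windows exist for all $K$. We construct an ambiguous cycle in three steps.

\emph{Step 1: limits of long windows.} Fix a metric on $\Omega$. With the Hausdorff distance, the nonempty closed subsets of $\Omega$ form a compact metric space $\mathcal K$ \cite[Sec.~4.F]{kechris}. If $D_j\to D$ in $\mathcal K$, every point of $D$ is the limit of a sequence of points $x_j\in D_j$. A clopen set $V$ has positive distance from its complement, so for all large $j$ we also have
\begin{equation}\label{eq:clopen}
D_j\cap V\neq\emptyset\iff D\cap V\neq\emptyset.
\end{equation}

Let $A_K$ be the set of last words of $K$-windows. Then $A_1\supseteq A_2\supseteq\cdots$, and none of these sets is empty. Let $\mathcal D_K$ be the closure in $\mathcal K$ of $\{\overline{\C_H(w)}\mid w\in A_K\}$, and let $\mathcal D=\bigcap_K\mathcal D_K$. The set $\mathcal D$ is compact and nonempty. Each $D\in\mathcal D$ can be written as
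\begin{equation}\label{eq:lim}
D=\lim_{j\to\infty}\overline{\C_H(w_j)},\qquad w_j\in A_j.
\end{equation}
Using Lemma~\ref{lm:test}, choose a finite set $X_D$ with $X_D\subseteq D\subseteq\dn X_D$. By \eqref{eq:lim}, $X_D$ is a limit estimate. Every $\C_H(w_j)$ meets the clopen set $\hat\Theta$, hence so does $D$. As $\hat\Theta$ is upward closed, $X_D$ is ambiguous.

\emph{Step 2: predecessors.} We claim that for each $D\in\mathcal D$ there are $D'\in\mathcal D$ and $e\in E$ such that every test set $U$ satisfies
\begin{equation}\label{eq:pre}
D\cap U\neq\emptyset\ \Rightarrow\ D'\cap\pred_e(U)\neq\emptyset.
\end{equation}
For $j\geq2$, the word $w_j$ in \eqref{eq:lim} has the form $w'_je_j$ with $w'_j\in A_{j-1}$ and $e_j\in E$. Pass to a subsequence along which $e_j$ is a constant $e$ and $\overline{\C_H(w'_j)}$ converges to some $D'$. Then $D'\in\mathcal D_K$ for all $K$, so $D'\in\mathcal D$.

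Let $U$ be a test set that meets $D$. By \eqref{eq:clopen}, $U$ meets $\overline{\C_H(w'_je)}$ for large $j$. Being open, it meets $\C_H(w'_je)$. Hence $\pred_e(U)$ meets $\C_H(w'_j)$ for large $j$. This set is clopen by Lemma~\ref{lm:test}, so it meets $D'$. This proves \eqref{eq:pre}.

\emph{Step 3: a finite subgraph.} For $D\in\mathcal D$, let $\mathcal O_D=\{Y\in\mathcal K\mid Y\subseteq\dn X_D\}$. This set contains $D$. It is open, by \eqref{eq:clopen} applied to the complement of $\dn X_D$. By compactness, there is a nonempty finite set $\mathcal F\subseteq\mathcal D$ such that the sets $\mathcal O_B$, $B\in\mathcal F$, cover $\mathcal D$.

Let $D\in\mathcal F$. Take $D'$ and $e$ from Step 2, and take $B\in\mathcal F$ with $D'\subseteq\dn X_B$. If a test set $U$ meets $X_D\subseteq D$, then $\pred_e(U)$ meets $D'$. Being upward closed, it meets $X_B$. By \eqref{eq:edge}, there is an edge from $X_B$ to $X_D$. Thus each of the finitely many ambiguous nodes $X_D$, $D\in\mathcal F$, has a predecessor among these nodes. Some of them therefore form a cycle.

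(Only if) Assume that there is an ambiguous cycle. Unroll it into an infinite path $X_0e_1X_1e_2X_2\cdots$, and let $U_i=\pred_{e_1\cdots e_i}(\hat\Theta)$ for $i\geq0$. The node $X_i$ meets $\hat\Theta$. Applying \eqref{eq:edge} to the first $i$ edges, from the last to the first, shows that $X_0$ meets $U_i$.

Let $w_1,w_2,\ldots$ witness that $X_0$ is a limit estimate, and fix $K$. Each of the open sets $U_0,\ldots,U_{K-1}$ contains a point of $X_0$. So all of them meet $\C_H(w_j)$ once $j$ is large. For such a $j$, the words $w_je_1\cdots e_i$ with $0\leq i<K$ are ambiguous by Lemma~\ref{lm:H}, and they form a $K$-window. Since $K$ is arbitrary, there is no period.
\end{IEEEproof}

In words, windows of unbounded length always have a finite explanation, although the number of runs that witness them may grow with the length. This yields a decision procedure.

\begin{theorem}\label{th:dec}
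Given an LPN $G$ and a semilinear set $\Mc$ without an escape ray, it is decidable whether $G$ is periodically strongly C-detectable w.r.t.\ $\Mc$. If it is, the least period can be computed.
\end{theorem}
\begin{IEEEproof}
For a fixed $K$, the existence of a $K$-window is decidable. Indeed, for each of the finitely many words $e_1\cdots e_{K-1}$, add a finite control to $H^K$ as follows. The net first runs as $H^K$. Then, for $i=0,\ldots,K-1$ in turn, copy $i$ alone fires a sequence labeled $e_1\cdots e_i$. A window $w,we_1,\ldots,we_1\cdots e_{K-1}$ exists for some $w$ iff the control can finish with all copies in $\Theta$. This is decidable by Proposition~\ref{pr:fin}.

The set $\Omega$ is countable, so we can enumerate all finite sequences $X_0e_1X_1\cdots e_kX_k$ with $k\geq 1$, where the $X_i$ are finite subsets of $\Omega$ and $X_k=X_0$. For $K=1,2,\ldots$ perform two tests.
\begin{enumerate}
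\item If there is no $K$-window, answer ``yes'' and return $K$.
\item If the $K$-th sequence is an ambiguous cycle of the limit observer, answer ``no''.
\end{enumerate}
The second test is effective by Proposition~\ref{pr:eff}. By Lemma~\ref{lm:win} and Theorem~\ref{th:cycle}, the procedure stops with the correct answer.
\end{IEEEproof}

\begin{corollary}
Periodically strong C-detectability is decidable for arbitrary LPNs and upward closed or co-finite crucial sets. In particular, periodically strong detectability of LPNs is decidable.
\end{corollary}

\subsection{$\Mc$ with an Escape Ray}
An escape ray lets a run test a counter for zero at its last step. Since every instant of a window may use a different run, one such test per run is enough to check a whole computation.

\begin{proposition}\label{pr:und}
Periodically strong C-detectability is undecidable, even for one crucial marking and for deadlock-free LPNs with no unobservable transition and only one unbounded place.
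\end{proposition}
\begin{IEEEproof}
We reduce from Proposition~\ref{pr:hooper}. Let the machine have states $Q$ and tape alphabet $\Gamma$. A configuration consists of a \emph{control} $\kappa\in Q\times\Gamma$, which gives the state and the scanned symbol, and of two infinite stacks, which hold the tape on the two sides of the head. If $Y$ is one stack, $Y'$ denotes the other. A step changes the control from $\kappa$ to $\kappa'$, pushes the written symbol $\alpha$ on a stack $Y$, and pops the next scanned symbol $\beta$ from $Y'$. We call $(\kappa,Y,\alpha,\beta,\kappa')$ a \emph{move} if the machine allows such a step. A \emph{load} is an arbitrary tuple $(\kappa,Y,\alpha,\kappa')$. It changes the control and pushes $\alpha$ on $Y$ without popping. The alphabet consists of the moves, the loads and a letter $\$$.

The net has a counter place $z$ and the state places $[\kappa]$, $[\kappa,Y,\eta]$, $\pl{top}$ and $\pl{stop}$, for all controls $\kappa$, stacks $Y$ and $\eta\in\Gamma$. The initial marking is $[\kappa_0]$ for an arbitrary $\kappa_0$. Let $e$ be a move or a load from $\kappa$ to $\kappa'$ that pushes $\alpha$ on $Y$. The transitions labeled $e$ are, for all $\eta\in\Gamma$,
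\begin{align}
[\kappa]&\to[\kappa'],\label{t1}\\
[\kappa]&\to[\kappa',Y,\alpha],\label{t2}\\
[\kappa,Y,\eta]&\to[\kappa',Y,\eta]+z,\label{t3}\\
[\kappa,Y',\eta]&\to[\kappa',Y',\eta] &&\text{if $e$ is a load},\label{t4}\\
[\kappa,Y',\eta]+z&\to[\kappa',Y',\eta] &&\text{if $e$ is a move},\label{t5}\\
[\kappa,Y',\beta]&\to\pl{top} &&\text{if $e$ pops $\beta$}.\label{t6}
\end{align}
Every state place $p$, including $\pl{stop}$, also has a transition $p\to\pl{stop}$ labeled $\$$. Thus a run may select one pushed symbol, and it then counts in $z$ the symbols above it. Every reachable marking has exactly one state token and belongs to $\Mi$. Moreover, $z$ is empty while a place $[\kappa]$ is marked. The only crucial marking is $M^*=\pl{top}$, in which $z$ is empty.

Suppose that the machine has a computation with moves $e_1,\ldots,e_K$. Let $w$ be a sequence of loads that leads from $\kappa_0$ to its first control and pushes the top $K$ symbols of each of its initial stacks, deepest first. Each $e_j$ then pops a symbol pushed by an earlier letter of $we_1\cdots e_j$. Fire \eqref{t1} before that letter, \eqref{t2} at that letter, \eqref{t3}--\eqref{t5} after it, and \eqref{t6} at $e_j$. This run ends in $M^*$, while the run that uses only \eqref{t1} ends elsewhere. So the words $we_1\cdots e_j$, $1\leq j\leq K$, form a $K$-window.

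Conversely, let $w,we_1,\ldots,we_1\cdots e_K$ be a $(K+1)$-window. All its estimates contain $M^*$, so every $e_j$ is a move. A run for the last word shows that the controls of consecutive moves match. It remains to check the stack contents.

Suppose that $e_j$ pops $\beta$ from a stack $Y$. Let $\chi(l)$ be the number of pushes on $Y$ minus the number of pops from $Y$ in $e_1\cdots e_l$. Suppose that the popped cell was pushed by $e_i$ with $1\leq i<j$, that is,
\begin{equation}\label{eq:match}
\chi(i-1)+1=\chi(i)=\chi(j-1)\leq \chi(l)\quad(i\leq l<j).
\end{equation}
Take a run for $we_1\cdots e_j$ that ends in $M^*$. Just before $e_j$, it marks a place $[\cdot,Y,\beta]$ and $z$ is empty. Going backwards, as long as it marks such a place after $we_1\cdots e_l$, the place $z$ holds $\chi(l)-\chi(j-1)$ tokens. This number is negative for $l=i-1$. Hence the run fires \eqref{t2} at some $e_l$ with $i\leq l<j$. This move pushes $\beta$ on $Y$ and leaves $z$ empty, so $\chi(l-1)<\chi(l)=\chi(j-1)$. By \eqref{eq:match}, $l=i$. Thus $e_j$ pops the symbol that $e_i$ pushed.

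All other pops remove distinct cells of the initial stacks, and we fill these cells with the required symbols. Then $e_1,\ldots,e_K$ is a computation. Consequently, windows of every length exist iff computations of every length exist.
\end{IEEEproof}

For a fixed set $S\subseteq\N^r$, let $\mathrm{PSC}(S)$ be the following problem: given an LPN with $m\geq r$ places, decide whether it is periodically strongly C-detectable w.r.t.\ $S\times\N^{m-r}$. So $S$ is a constraint on the first $r$ places.

\begin{theorem}\label{th:dich}
Let $S\subseteq\N^r$ be semilinear. Then $\mathrm{PSC}(S)$ is decidable iff $S$ has no escape ray. For any set $S$ with an escape ray, semilinear or not, $\mathrm{PSC}(S)$ is undecidable already for deadlock-free LPNs without unobservable transitions.
\end{theorem}
\begin{IEEEproof}
(If) The set $S\times\N^{m-r}$ has no escape ray either, so Theorem~\ref{th:dec} applies.

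(Only if) Let $(s,v)$ be an escape ray of an arbitrary set $S$. In the net of Proposition~\ref{pr:und}, put $\nu(M)=M(z)+1-M(\pl{top})$. On reachable markings $\nu$ is nonnegative and vanishes exactly at $M^*$. Each transition changes $\nu$ by $-1$, $0$ or $1$.

Add $r$ places, listed first, with initial marking $s+v$. A transition that increases $\nu$ puts $v$ into them, and one that decreases $\nu$ takes $v$ from them. The new places always hold $s+\nu(M)v$. They never disable a transition, because $\nu$ is decreased only when it is positive. Their content lies in $S$ iff $\nu(M)=0$. The ambiguous observations are therefore the same as in Proposition~\ref{pr:und}.
\end{IEEEproof}

In \cite{lan}, crucial sets are described by generalized mutual exclusion constraints (GMECs). For these, the dichotomy depends only on signs.

\begin{corollary}
Let $S=\{x\in\N^r\mid Wx\leq b\}$ be nonempty, where $W$ and $b$ have integer entries. Then $\mathrm{PSC}(S)$ is decidable iff $W$ has no positive entry.
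\end{corollary}
\begin{IEEEproof}
If $W$ has no positive entry, $S$ is upward closed. If column $j$ has a positive entry, then any $s\in S$ and a large multiple of the $j$-th unit vector form an escape ray.
\end{IEEEproof}

\subsection{$\Mc$ Containing All Markings}
The proof of Theorem~\ref{th:dec} gives no explicit bound on the running time. We now find the exact complexity for $\Mc=\N^m$ and known start, under the assumption
\begin{equation}\label{eq:A}
R(N,M_0)\subseteq\Mi.\tag{A}
\end{equation}
It holds for deadlock-free nets without infinite unobservable sequences, which is the setting of \cite{my}. For $\Mc=\N^m$ and under \eqref{eq:A}, an observation $w$ is ambiguous iff $|\C(w)|>1$.

\begin{lemma}\label{lm:diam}
Let $G$ satisfy \eqref{eq:A} and be periodically strongly detectable with known start. Then there is $\Delta\in\N$ such that $\|M-M'\|_\infty\leq\Delta$ for all $w$ and all $M,M'\in\C(w)$.
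\end{lemma}
\begin{IEEEproof}
Let $K$ be a period. The markings that enable a sequence with $K$ observable transitions form an upward closed set containing $R(N,M_0)$. Let $b$ bound the entries of its finitely many minimal elements. Suppose that distinct $M,M'\in\C(w)$ satisfy $\min(M(p),b)=\min(M'(p),b)$ for all $p$. They then cover a common minimal element, so they enable a common sequence with $K$ observable transitions. Firing it from both preserves their difference and produces a $K$-window, a contradiction. Hence $|\C(w)|\leq s:=(b+1)^m$ for all $w$.

An unobservable segment of a run stays inside one estimate. After loops are removed, it has fewer than $s$ transitions. Let $\C(w)\neq\emptyset$. As there is no $K$-window, we can write $w=w'u$ with $|u|<K$, where $|\C(w')|=1$ or $w'=\eps$. All markings of $\C(w)$ are thus reached in at most $Ks$ steps from one marking, namely the element of $\C(w')$ or $M_0$. We can take $\Delta=2Ks\max_{p,t}|C(p,t)|$.
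\end{IEEEproof}

\begin{proposition}\label{pr:up}
For LPNs that satisfy \eqref{eq:A}, periodically strong detectability with known start is in Ackermann.
\end{proposition}
\begin{IEEEproof}
Build the coverability graph of $G^2$. The \emph{drift} of a sequence of $G^2$ is its effect on the second copy minus its effect on the first. If a cycle of the graph has nonzero drift, Proposition~\ref{pr:km} shows that $M_2-M_1$ is unbounded over the reachable pairs $(M_1,M_2)$. By Lemma~\ref{lm:diam} the answer is then ``no''. Otherwise, every path has the drift of a simple path. Let $\Delta$ be the number of nodes times the largest norm of the drift of a transition. Any two markings of an estimate then differ by at most $\Delta$ in each place.

Every estimate now has at most $s:=(\Delta+1)^m$ elements. Removing loops as above, $\C(\eps)$ consists of the markings reached from $M_0$ by fewer than $s$ unobservable transitions. Likewise, $\C(we)$ consists of the markings reached from $\C(w)$ by sequences with label $e$ and length at most $s$.

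A \emph{step} labeled $e$ leads from a pair of markings $(M_1,M_2)$ to a pair $(M'_1,M'_2)$ if, for $i=1,2$, there are $j_i\in\{1,2\}$ and $\tau_i\in T^*$ with
$$M_{j_i}[\tau_i\rangle M'_i,\qquad \ell(\tau_i)=e,\qquad|\tau_i|\leq s.$$
As in the detector of \cite{shu11}, both new markings may descend from the same old one.

We claim that a $K$-window exists iff some sequence of steps from $\C(\eps)^2$ ends with $K$ consecutive pairs that have distinct entries. Steps that read $w$ end in $\C(w)^2$, which gives one direction. For the other, choose two distinct markings in the last estimate of the window and work backwards to $\C(\eps)$. Given a pair in $\C(we)^2$, pick a predecessor in $\C(w)$ for each entry. If the two predecessors coincide and $|\C(w)|>1$, replace one of them by another element of $\C(w)$. The step remains valid, and the claim follows.

Fix $\delta=M_2-M_1$ and $(j_1,\tau_1,j_2,\tau_2)$. The corresponding step is possible iff $M_1$ covers a fixed vector. It adds a fixed vector to $M_1$ and yields a fixed new difference. It is therefore a Petri net transition on $M_1$, if $\delta\in\{-\Delta,\ldots,\Delta\}^m$ is kept in a finite control. Add an initial control state that loads any pair of $\C(\eps)^2$. Add also a flag, which can be raised when $\delta\neq0$ and then stays raised. Under the flag, only steps to nonzero differences are allowed, and each puts a token in a new place. By the claim, this place is unbounded iff there is no period.

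Control states $0,\ldots,J$ can be stored in two places, with state $j$ represented by $(j,J-j)$. The resulting net has $m+3$ places, and its size is elementary in $n+\Delta$, where $n$ is the size of $G$. Its coverability graph gives the answer. By Proposition~\ref{pr:km}, the total time is bounded by a composition of $F_{2cm}$, $F_{c(m+3)}$ and fixed elementary functions. This is at most $F_{c'm}(c'n)\leq F_\omega(c'n)$ for an absolute constant $c'$.
\end{IEEEproof}

\begin{proposition}\label{pr:low}
For bounded, deadlock-free LPNs without unobservable transitions, periodically strong C-detectability is Ackermann-hard in each of the following cases:
\begin{enumerate}
\item $\Mc=\N^m$, with known start;
\item $\Mc=\{M\mid M(p)\geq1\}$ for one place $p$, with known or unknown start.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
Let $\langle N',M'\rangle$, with transition set $T'$, be an instance of reachability of the empty marking. By Proposition~\ref{pr:reach}, we can construct in primitive recursive time a bounded net system $N_o$ with a place $o$ whose maximal content $B$ has the following property. If the instance is positive, it has a witness $\tau$ with $|\tau|\leq B$ whose markings have at most $B$ tokens each.

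System $G$ has the places of $N_o$ and $N'$, control places $\pl{init}$, $\pl{main}$, $\pl{side}$, $\pl{stop}$, budget places $z,\bar z$, and a clock place $y$. Initially $N_o$ has its initial marking, $\pl{init}$ has one token, and all other places are empty. To \emph{pay} $k\in\Z$ means to move $k$ tokens from $z$ to $\bar z$, or $-k$ tokens back if $k<0$. The transitions are as follows.
\begin{itemize}
\item The transitions of $N_o$ and the transition $o\to z+y$, all with a self-loop on $\pl{init}$, and the transition $\pl{init}\to\pl{main}$. Each has its own label.
\item Two transitions labeled $\#$. One is $\pl{main}\to\pl{main}$, paying $|M'|$. The other is $\pl{main}\to\pl{side}+M'$.
\item For each $t\in T'$, say $A_t\to B_t$, two transitions labeled $t$. One is $\pl{main}\to\pl{main}$, paying $|B_t|-|A_t|$. The other is $\pl{side}+y+A_t\to\pl{side}+B_t$.
\item The transitions $\pl{main}\to\pl{stop}$, $\pl{side}\to\pl{stop}$ and $\pl{stop}\to\pl{stop}$, each with its own label.
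\end{itemize}
Omitting the firings of $o\to z+y$ from the first phase leaves a firing sequence of $N_o$. So the places of $N_o$ stay bounded, and this transition fires at most $B$ times. Thus $M(z)+M(\bar z)\leq B$ and $M(y)\leq B$ at all reachable markings, and a run fires at most $B$ transitions of $N'$. Hence $G$ is bounded. It is also deadlock free.

With known start, induction on the observation shows that an estimate with more than one element consists of one $\pl{main}$-marking and one $\pl{side}$-marking. In case 2) we take $p=\pl{side}$. In both cases, therefore, $w$ is ambiguous iff $\C(w)$ contains a $\pl{side}$-marking and some other marking.

Suppose that the instance is positive. Let the observation $w_0$ put $B$ tokens in each of $z$ and $y$ and move the control token to $\pl{main}$. The word $\#\tau$ can be read in $\pl{main}$, with $\bar z$ holding the current number of tokens of $N'$. This restores the marking, because $\tau$ empties $N'$. Each nonempty prefix of $\#\tau$ can also be read by moving to $\pl{side}$. So all prefixes of $w_0(\#\tau)^\omega$ longer than $w_0$ are ambiguous, and there is no period.

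Suppose that the instance is negative, and consider a window from $w$ to $wu$. Only letters of $\{\#\}\cup T'$ lead to $\pl{side}$-markings, so $u=\tau_0\#\tau_1\cdots\#\tau_k$ with $\tau_i\in T'^*$. For each $i$, some run for $w\tau_0\#\cdots\#\tau_i$ ends in $\pl{side}$. It reads all of $\tau_i$ there, so $|\tau_i|\leq B$. For $i\geq1$, it also shows that $M'[\tau_i\rangle M_i$ in $N'$ for some $M_i$, since the places of $N'$ are empty while $\pl{main}$ is marked. By assumption $|M_i|\geq1$.

Only $\pl{main}$ enables $\#$, and a run that leaves $\pl{main}$ never returns. Hence a run for $wu$ reads $\#\tau_1\cdots\#\tau_{k-1}$ in $\pl{main}$. In doing so it pays $|M_1|+\cdots+|M_{k-1}|\geq k-1$. Therefore $k\leq B+1$, the length of windows is bounded, and a period exists.

So $G$ has the property iff the instance is negative. The class Ackermann is closed under complement, which completes the proof.
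\end{IEEEproof}

The nets of Proposition~\ref{pr:low} satisfy \eqref{eq:A}. Propositions~\ref{pr:up} and~\ref{pr:low} thus give the last result.

\begin{theorem}\label{th:ack}
For LPNs that satisfy \eqref{eq:A}, deciding periodically strong detectability with known start is Ackermann-complete. It remains so for bounded, deadlock-free LPNs without unobservable transitions.
\end{theorem}

Case 2) of Proposition~\ref{pr:low} meets all the assumptions of \cite{lan} and uses a single GMEC. So even in that setting, no verification method has a primitive recursive worst-case running time.

\section{Conclusions and future work}\label{sec:con}
We have extended the cycle criterion for periodically strong C-detectability from bounded nets to arbitrary LPNs, for all semilinear crucial sets without an escape ray. The criterion is decidable, and every fixed constraint with an escape ray makes the problem undecidable. When all markings are crucial, the start is known and \eqref{eq:A} holds, the problem is Ackermann-complete. For upward closed crucial sets we have proved decidability and Ackermann-hardness, but no matching upper bound. One way to obtain an upper bound would be to estimate the size of a smallest ambiguous cycle of the limit observer.

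\end{document}
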